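\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Refresh}{\textnormal{\textsc{Refresh}}}
\newcommand{\Retrain}{\textnormal{\textsc{Retrain}}}

\begin{document}

\title{Hardness of Learning Decision Trees from Satisfying Assignments Using Iterated Retraining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De, Diakonikolas and Servedio \cite{DDS} showed that a sampler for the satisfying assignments of a polynomial-size decision tree can be learned in quasi-polynomial time, and asked whether polynomial time suffices. The usual evidence of hardness does not apply, because a sampler need not predict or evaluate anything. We answer the question negatively, assuming only that $k$-juntas cannot be learned in polynomial time with an exponent independent of $k$. We also prove that learning to generate noisy parity examples is as hard as finding the parity. This extends the hardness of learning probabilistic automata \cite{KMRRSS} from evaluators to generators, under the same assumption. Our reduction trains the learner on its own output for linearly many generations, and keeps its errors from compounding.
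\end{abstract}

\section{Introduction}

In \emph{learning from satisfying assignments} \cite{DDS}, an algorithm receives independent samples from the uniform distribution $U_{f^{-1}(1)}$ on the satisfying assignments of an unknown Boolean function $f$. It must output a sampler for a distribution close to $U_{f^{-1}(1)}$. De et al.\ solve this problem in polynomial time for halfspaces, and in time $n^{O(\log(s/\epsilon))}$ for DNFs and decision trees of size $s$. A continuous version is studied in \cite{CDS}, and related questions arise in language generation \cite{KLZ}. Pal and Pokhriyal \cite{PP} propose minimizing the log loss by stochastic gradient descent. They assume a convenient form for the risk and leave open how this assumption relates to the complexity of $f$. The underlying question is how simple $f$ must be for any method to succeed.

Decision trees are a natural test case. De et al.\ ask whether they can be handled in polynomial time \cite[Section 8 of the full version]{DDS}. A model that assigns a probability to each point, called an \emph{evaluator}, can be used to classify points. Learning one therefore runs into the open problem of PAC learning decision trees \cite{FOS}. As De et al.\ point out, this argument says nothing about a \emph{generator}, which only produces samples. Their own hardness proofs need a class that can verify signatures or message authentication codes, and we know of no suitable scheme verified by decision trees. The same gap appears in the work of Kearns et al.\ \cite{KMRRSS}, whose hardness proof for probabilistic automata applies to evaluators. For general circuits, generating is as hard as classifying \cite{Xiao}. For particular classes it can be strictly easier, if one-way permutations exist \cite{Chen}.

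We close this gap for decision trees and for automata. A \emph{$k$-junta} is a function that depends on at most $k$ of its $n$ variables. All known algorithms for learning juntas from uniform labelled examples take time $n^{\Omega(k)}$ \cite{MOS,Val}. Theorem~\ref{thm:main} shows that a polynomial-time algorithm for learning decision trees from satisfying assignments would learn $k$-juntas in time $O_k(n^C)$, for one constant $C$, every $k$, and infinitely many $n$. Theorem~\ref{thm:lpn} shows that a polynomial-time generator learner for noisy parities solves the problem of learning parity with noise (LPN).

The plan is as follows. Starting from noisy parity examples, keep the half in which two chosen coordinates agree. This eliminates one coordinate. Train a generator on the survivors to replenish the supply, and repeat until nothing unknown remains. The difficulty is that the generator has error $\epsilon$, while the next training run needs $m\gg1/\epsilon$ samples. Its training set is then far from any input on which the learner promises to work. We first wrap the learner in a random encoding that makes its output almost independent of each single training point, apart from that point's noise bit. We then show that, against a suitable family of tests, the remaining error is \emph{squared} in every generation.

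Several ingredients are borrowed. Eliminating coordinates in rounds is the strategy of Blum, Kalai and Wasserman \cite{BKW}, who add examples together and so increase the noise rapidly. Enlarging a data set is studied in \cite{AGSV}, and the stability of retraining with an admixture of real data in \cite{Ber}. Stability through squaring of errors goes back to von Neumann \cite{vN}. The sampling step in Lemma~\ref{lem:square} is the standard sparsification argument of \cite{LY}. The reductions from juntas and DNFs to noisy parity are due to Feldman et al.\ \cite{FGKP}.

\section{Learning with a Generator}

A class of distributions is \emph{generated in polynomial time} if there are an integer $a\ge1$ and an algorithm $A$ with the following property. Given $\epsilon$ and samples from a member of the class on $N$ bits, $A$ runs in time $(N/\epsilon)^a$. With probability at least $1-\epsilon$ it outputs a sampling circuit within variation distance $\epsilon$ of that member. Suppose we give $A$ a list of $m\ge(N/\epsilon)^a$ samples and draw one point from its circuit. The resulting $m+1$ points are then within variation distance $2\epsilon$ of $m+1$ independent samples. On other inputs we stop $A$ at its time limit, and use a fixed point if it has produced no valid circuit.

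Let $\Omega=\{-1,1\}^n\times\{-1,1\}$. A \emph{test} is a function $\tau:\Omega\to[-1,1]$. For a signed measure $\nu$ we write $\nu(\tau)=\sum_\omega\nu(\omega)\tau(\omega)$. For $S\subseteq[n]$ let $\chi_S(x)=\prod_{j\in S}x(j)$. The \emph{noise bit} of a point and the \emph{noisy parity distribution} of bias $\beta\in[-1,1]$ are
\[
e_S(x,b)=b\,\chi_S(x),\qquad
\mu_{S,\beta}(\omega)=2^{-n-1}\bigl(1+\beta e_S(\omega)\bigr).
\]
Thus $\mu_{S,\beta}$ is affine in $\beta$, and $\|\mu_{S,\beta}-\mu_{S,\beta'}\|_1=|\beta-\beta'|$.

Fix a partition of $[n]$ into $k$ nonempty blocks, and call the first element of each block its \emph{leader}. A set $S$ is a \emph{transversal} if it has exactly one element in each block. To \emph{scramble} a point, choose an independent uniform sign for each block, and multiply both the coordinates of that block and the label by it. For every transversal $S$, scrambling preserves $e_S$ and $\mu_{S,\beta}$.

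Our parameters depend on $a$, $n$ and a lower bound $\beta_*\in(0,1]$ on the absolute bias. Let $W$ be the largest power of two not exceeding $\beta_*/(8n)$, and put
\[
\gamma=\frac{W}{6n},\qquad \epsilon=\frac{\gamma}{10},\qquad r=27a+21.
\]
Let $L\ge\max(L_0,2nr,1/\epsilon)$ be an integer, where $L_0\ge100$ is a sufficiently large constant depending on $a$. Put
\[
m=L^{3a},\qquad \theta=L^{-1/3},\qquad
\eta=\frac{W}{50n^2m^2},\qquad \zeta=12n\theta^r .
\]
Since $\theta^r=m^{-3}L^{-7}$, we have
\begin{equation}\label{eq:par}
\eta\le\frac1{100m^2},\qquad
\zeta\le\frac{\eta}{400m},\qquad
2nr(2m+1)e^{-\theta^2L/2}\le\epsilon .
\end{equation}

Let $G$ be \emph{any} randomized algorithm that maps $m$ labelled strings in $\{-1,1\}^{[n]\times[r]\times[L]}$ to one such labelled string. We view a string as $nr$ rows of length $L$. The following wrapper hides each original variable as a product of $r$ randomly placed bits.

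\begin{algorithm}[h]
\KwIn{$m$ points of $\Omega$}
Pick a uniform permutation $\sigma$ of $[n]$ that preserves each block, and a uniform sign $\xi$. In every input, permute the coordinates by $\sigma$ and multiply the label by $\xi$\;
Scramble the points independently, obtaining $(x_1,b_1),\dots,(x_m,b_m)$\;
For each row $(j,q)$ pick $\pi(j,q)\in[L]$ independently and uniformly. Define $D(z)(j)=\prod_{q=1}^r z(j,q,\pi(j,q))$. Pick each $z_i$ independently and uniformly subject to $D(z_i)=x_i$\;
$(y,b')\leftarrow G((z_1,b_1),\dots,(z_m,b_m))$\;
The run \emph{passes} if, for all $i$, every row average of $y$, of $z_i$, and of their entrywise product lies in $[-\theta,\theta]$. If it passes, set $\omega'=(D(y),b')$. Otherwise pick $\omega'$ uniformly from $\Omega$\;
Scramble $\omega'$, undo the transformation of step 1, and return the result\;
\caption{\Refresh}
\end{algorithm}

For a transversal $S$, let $\varphi(\beta)$ be the expected noise bit of the output when the inputs are independent draws from $\mu_{S,\beta}$. Because of step 1, $\varphi$ is odd and does not depend on $S$. We can therefore estimate it by simulation, with a transversal of our own choice. Differentiating the product measure $\mu_{S,\beta}^{\otimes m}$ gives
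\begin{equation}\label{eq:der}
|\varphi'|\le m,\qquad |\varphi''|\le m^2\qquad\text{on }[-1,1].
\end{equation}
Conditioned on $\sigma,\xi,\pi$, the inputs of $G$ are independent draws from $\mu_{T,\xi\beta}$, where
\[
T=\{(j,q,\pi(j,q)):j\in\sigma(S),\ q\in[r]\},\qquad |T|=rk.
\]

\begin{lemma}\label{lem:good}
Run \Refresh\ on independent draws from $\mu_{S,\beta}$, where $S$ is a transversal, with $(y,b')$ produced in any way. Suppose that, conditioned on $\sigma,\xi,\pi$, the points $(z_1,b_1),\dots,(z_m,b_m),(y,b')$ are within variation distance $2\epsilon$ of independent draws from $\mu_{T,\xi\beta}$. Then the expected noise bit of the output is within $\gamma/2$ of $\beta$.
\end{lemma}
\begin{proof}
Suppose first that the draws are exactly independent. Each average in step 5 is an average of $L$ independent uniform signs. By Hoeffding's inequality and \eqref{eq:par}, the run fails with probability at most $\epsilon$. On passing, the output has noise bit $\xi b'\chi_T(y)$, a variable of mean $\beta$. On failing, its noise bit is uniform. The expectation is thus within $\epsilon$ of $\beta$. Variation distance $2\epsilon$ changes it by at most $4\epsilon$, and $5\epsilon=\gamma/2$.
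\end{proof}

The next lemma assumes nothing about $G$.

\begin{lemma}\label{lem:one}
Let $S$ be a transversal. Fix the $i$th input of \Refresh\ to be $\omega$, and draw the others independently from $\mu_{S,\beta}$. The output law is within $l_1$ distance $\zeta$ of $\mu_{S,\beta'}$, where $\beta'$ depends on $\omega$ only through $e_S(\omega)$.
\end{lemma}
\begin{proof}
A mixture of the laws $\mu_{S,\beta'}$ is another such law. We may therefore condition on step 1 and, after renaming $S$ and $\beta$, ignore it. Let $J=[n]\setminus S$, $x'=D(y)$, $w=(x_i(S),b_i)$ and $w'=(x'(S),b')$.

For the moment let the $i$th input be uniform on $\Omega$. Let $V$ consist of the inputs and output of $G$, together with the positions $\pi(j,q)$ for $j\in S$. The bits $x_l(j)$ with $j\in J$ and $l\in[m]$ are independent and uniform, and are independent of the remaining coordinates and labels. Hence the corresponding rows of the $z_l$ are uniform, whatever $\pi$ is. It follows that, given $V$, the positions $\pi(j,q)$ with $j\in J$ are still independent and uniform.

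The value of $V$ determines $w$, $w'$ and whether the run passes. Given a passing $V$, the pairs $(x_i(j),x'(j))$ for $j\in J$ are independent. Each of $x_i(j)$, $x'(j)$ and $x_i(j)x'(j)$ has conditional mean equal to a product of $r$ row averages, and so at most $\theta^r$ in absolute value. Each value of the pair therefore has probability $(1\pm3\theta^r)/4$. Multiplying over $J$, for all $u,v\in\{-1,1\}^J$ and all values of $w,w'$,
\[
\Pr[\text{pass},\,w,\,w',\,x_i(J)=u,\,x'(J)=v]
=(1\pm6n\theta^r)\,4^{-|J|}\Pr[\text{pass},\,w,\,w'].
\]
Dividing by $\Pr[w,\,x_i(J)=u]=2^{-|J|}\Pr[w]$ gives
\[
\Pr[\text{pass},\,w',\,x'(J)=v\mid w,\,x_i(J)=u]
=(1\pm6n\theta^r)\,2^{-|J|}\Pr[\text{pass},\,w'\mid w].
\]
In particular, the conditional probability of failing is within $6n\theta^r$ of $\Pr[\text{fail}\mid w]$, and failure produces a uniform point. So, for every value $(u,w)$ of the scrambled $i$th input, the law of $\omega'$ is within $l_1$ distance $12n\theta^r=\zeta$ of a law $\nu_w$ that depends only on $w$. Under $\nu_w$ the coordinates in $J$ are uniform and independent of the rest of the point.

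Now fix the $i$th input to be $\omega$. Step 2 makes $w$ uniform among the values with noise bit $e_S(\omega)$. The average of $\nu_w$ thus depends only on this bit. The last scrambling makes the coordinates in $S$ uniform too, and preserves the noise bit. It therefore turns this average into some $\mu_{S,\beta'}$.
\end{proof}

\section{Iterated Retraining}

Let $j_1,\dots,j_R$ be the non-leaders, so that $R=n-k$. To \emph{damp} a point by $\lambda\in[0,1]$, replace its label by a uniform sign with probability $1-\lambda$. This multiplies the bias by $\lambda$. A \emph{pool} is a list of $B$ points, identified with its empirical distribution.

\begin{algorithm}[h]
\KwIn{samples from $\mu_{S,\beta}$, and numbers $\lambda_0,\dots,\lambda_R\in[0,1]$}
Let $P_0$ consist of $B$ samples, each damped by $\lambda_0$\;
\For{$t=1,\dots,R$}{
Start with $P_t$ empty\;
\While{$P_t$ has fewer than $B$ points (abort after $10B$ trials)}{
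Apply \Refresh\ to $m$ independent draws from $P_{t-1}$\;
Damp the result by $\lambda_t$\;
If coordinate $j_t$ equals the leader coordinate of its block, overwrite coordinate $j_t$ by a uniform sign and add the point to $P_t$\;
}}
\Return the average of $b\prod_{j\text{ a leader}}x(j)$ over $(x,b)\in P_R$\;
\caption{\Retrain}
\end{algorithm}

Let $S_0=S$ be a transversal. If $j_t\in S_{t-1}$, obtain $S_t$ by replacing $j_t$ with its leader. Otherwise let $S_t=S_{t-1}$. The last step of the inner loop accepts a draw from $\mu_{S_{t-1},\beta}$ with probability $1/2$, and turns it into a draw from $\mu_{S_t,\beta}$. Write $\beta_t=P_t(e_{S_t})$. Since $S_R$ is the set of leaders, the algorithm returns $\beta_R$.

A small pool is far from every noisy parity distribution in variation distance, so we measure its error by tests. The following lemma provides the squaring.

\begin{lemma}\label{lem:square}
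For every $H:\Omega^2\to[-1,1]$ there is a family $\cT(H)$ of $2^{O(n^2/\eta^4)}$ tests with the following property. If $\Delta=P-\mu$ is a difference of two distributions and $|\Delta(\tau)|\le\eta$ for all $\tau\in\cT(H)$, then
\[
\Bigl|\sum_{\omega,\omega'}H(\omega,\omega')\Delta(\omega)\Delta(\omega')\Bigr|\le3\eta^2 .
\]
\end{lemma}
\begin{proof}
Let $K=\lceil8(n+2)/\eta^4\rceil$. The family contains the functions $H(\omega,\cdot)$ for all $\omega$. For every choice of $u_1,v_1,\dots,u_K,v_K\in\Omega$ it also contains the function $\tilde F/\eta$ clipped to $[-1,1]$, where
\[
\tilde F(\omega)=\frac1K\sum_{l=1}^K\bigl(H(\omega,u_l)-H(\omega,v_l)\bigr).
\]
Put $F(\omega)=\Delta(H(\omega,\cdot))$. Then $\|F\|_\infty\le\eta$, and the sum to be bounded is $\Delta(F)$. Draw the $u_l$ from $P$ and the $v_l$ from $\mu$, independently. By Hoeffding's inequality,
\[
\Pr\bigl[\|\tilde F-F\|_\infty>\eta^2\bigr]\le2^{n+2}e^{-K\eta^4/8}<1.
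\]
Clipping does not increase the distance to $F/\eta$. Hence some $\tau\in\cT(H)$ satisfies $\|F-\eta\tau\|_\infty\le\eta^2$, and
$|\Delta(F)|\le\eta|\Delta(\tau)|+\eta^2\|\Delta\|_1\le3\eta^2$.
\end{proof}

\begin{theorem}\label{thm:stable}
There is a pool size $B=O(n^3/\eta^6)$ for which the following holds. For every $G$, every transversal $S$, every $\beta$ and all fixed $\lambda_0,\dots,\lambda_R$, with probability at least $1-1/(100n)$ the algorithm \Retrain\ does not abort and
\[
|\beta_0-\lambda_0\beta|\le\eta,\qquad
|\beta_t-\lambda_t\varphi(\beta_{t-1})|\le\eta\quad(1\le t\le R).
\]
\end{theorem}
\begin{proof}
We define families of tests backwards, starting from $\cT_R=\{1,e_{S_R}\}$. Let $\tau\in\cT_t$ with $t\ge1$. Consider one trial of round $t$ with inputs $\omega_1,\dots,\omega_m$. Score it by the value of $\tau$ on the point added to $P_t$, or by $0$ if no point is added. Let $\Phi_\tau(\omega_1,\dots,\omega_m)$ be the expected score. The family $\cT_{t-1}$ consists of $1$, $e_{S_{t-1}}$, and all members of the families $\cT(H)$, where $H$ is obtained from some $\Phi_\tau$ by fixing all but two arguments.

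These families do not depend on the pools. Their logarithmic size grows only additively:
\[
\log|\cT_{t-1}|\le\log|\cT_t|+O(mn+n^2/\eta^4).
\]
So $\log|\cT_t|=O(n^3/\eta^4)$ for all $t$. By Hoeffding's inequality we can choose $B=O(n^3/\eta^6)$ so that $B$ independent draws from any distribution estimate all tests in $\cT_t$ to within $\eta/4$, except with probability $1/(200n^2)$.

We prove the bounds on $\beta_t$ by induction, together with
\begin{equation}\label{eq:inv}
|P_t(\tau)-\mu_{S_t,\beta_t}(\tau)|\le\eta
\qquad\text{for all }\tau\in\cT_t .
\end{equation}
Let $\nu_0=\mu_{S,\lambda_0\beta}$ and $\nu_t=\mu_{S_t,\lambda_t\varphi(\beta_{t-1})}$ for $t\ge1$. It suffices to show that $P_t$ and $\nu_t$ agree on $\cT_t$ to within $\eta/2$. Indeed, the test $e_{S_t}$ then gives the bound on $\beta_t$ with $\eta/2$ in place of $\eta$. Consequently $\|\nu_t-\mu_{S_t,\beta_t}\|_1\le\eta/2$, and \eqref{eq:inv} follows. For $t=0$ the agreement holds by the choice of $B$.

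For $t\ge1$, condition on a pool $P=P_{t-1}$ that satisfies \eqref{eq:inv}. Put $\mu=\mu_{S_{t-1},\beta_{t-1}}$ and $\Delta=P-\mu$. Fix $\tau\in\cT_t$, and extend $\Phi_\tau$ multilinearly to signed measures. Writing exponents for repeated arguments and telescoping twice,
\begin{align*}
\Phi_\tau(P^m)={}&\Phi_\tau(\mu^m)
+\sum_i\Phi_\tau(\mu^{i-1},\Delta,\mu^{m-i})\\
&+\sum_{i<l}\Phi_\tau(\mu^{i-1},\Delta,\mu^{l-i-1},\Delta,P^{m-l}).
\end{align*}
We bound the three parts in turn.

Averaging Lemma~\ref{lem:one} over $\omega$ shows that, on inputs from $\mu$, the output law of \Refresh\ is within $\zeta$ of some $\mu_{S_{t-1},\beta'}$. Comparing expected noise bits gives $|\beta'-\varphi(\beta_{t-1})|\le\zeta$. Hence $|\Phi_\tau(\mu^m)-\nu_t(\tau)/2|\le2\zeta$.

By the definition of $\beta_{t-1}$, the measure $\Delta$ annihilates every function of $e_{S_{t-1}}$. By Lemma~\ref{lem:one}, the function $\omega\mapsto\Phi_\tau(\mu^{i-1},\omega,\mu^{m-i})$ is uniformly within $\zeta$ of such a function. Each term of the first sum is therefore at most $2\zeta$ in absolute value.

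Each term of the second sum is an average of bilinear forms in $\Delta$ whose kernels $H$ satisfy $\cT(H)\subseteq\cT_{t-1}$. By Lemma~\ref{lem:square} it is at most $3\eta^2$ in absolute value.

Using \eqref{eq:par}, we obtain
\[
\Bigl|\Phi_\tau(P^m)-\tfrac12\nu_t(\tau)\Bigr|
\le2(m+1)\zeta+\tfrac32m^2\eta^2\le\frac{\eta}{40}.
\]
The case $\tau=1$ shows that a trial adds a point with probability at least $0.4$. The round thus aborts with probability $e^{-\Omega(B)}\le1/(200n^2)$. Without the limit on trials, the added points are independent draws from a law $Q$ with $Q(\tau)=\Phi_\tau(P^m)/\Phi_1(P^m)$. Therefore
\[
|Q(\tau)-\nu_t(\tau)|\le\frac{2\eta/40}{0.4}=\frac\eta8 .
\]
Adding the sampling error $\eta/4$ completes the induction. A union bound over the at most $n$ pools gives the stated probability.
\end{proof}

\section{Decision Trees and Main Result}

Call $G$ \emph{accurate} if $|\varphi(\beta)-\beta|\le\gamma$ for every multiple $\beta$ of $W$ in $[0,1]$. We ask for this only on a grid because a small junta can imitate only a grid of noise rates. Between grid points $\varphi$ may be very steep, so the damping factors must be chosen with care.

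\begin{lemma}\label{lem:solve}
If $G$ is accurate, then any transversal $S$ can be found with probability at least $0.9$ from samples of $\mu_{S,\beta}$, provided $|\beta|\ge\beta_*$. The running time is polynomial in $m$ and the running time of $G$, with an absolute exponent.
\end{lemma}
\begin{proof}
For $0\le t\le R$ let $c_t=(3(n-t)+2)W$ and $I_t=[c_t-W,c_t+W]$. These intervals lie in $[4W,\beta_*]$, and consecutive ones are a distance $W$ apart. By accuracy, the function
\[
p\longmapsto\varphi(p)-p-3\gamma\Bigl(\frac{p-c_t}{W}\Bigr)^2
\]
is at least $-\gamma$ at $c_t$ and at most $-2\gamma$ at the ends of $I_t$. Its maximum on $I_t$ is thus attained at an interior point $p$. There $\varphi(p)\ge p-\gamma$ and $|\varphi'(p)-1|\le6\gamma/W=1/n$.

Scan $I_t$ with mesh $\rho=\gamma/(100m^2)$, estimating $\varphi$ by simulation to within $\min(\eta,\rho/(100n))$. Use enough simulations that all the estimates $\hat\varphi$ are this precise with probability $0.99$. Select a mesh point $p_t\in I_t$ with
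\[
\hat\varphi(p_t)\ge p_t-\tfrac32\gamma,\qquad
\frac{|\hat\varphi(p_t+\rho)-\hat\varphi(p_t)|}{\rho}\le1+\frac{3}{2n}.
\]
By \eqref{eq:der}, the mesh point nearest to $p$ qualifies, and every qualifying point satisfies $|\varphi'(p_t)|\le1+2/n$.

Suppose we have a guess $\hat\beta\in[\beta_*,1]$ within $\eta$ of $|\beta|$. Run \Retrain\ with
\[
\lambda_0=p_0/\hat\beta,\qquad \lambda_t=p_t/\hat\varphi(p_{t-1}).
\]
These numbers lie in $(0,1]$, because $p_0\le\beta_*$ and $p_{t-1}-p_t\ge W>\frac32\gamma$. Assume first that $\beta>0$, and let $d_t=|\beta_t-p_t|$. Theorem~\ref{thm:stable} and Taylor's formula give
\[
d_0\le2\eta,\qquad
d_t\le2\eta+(1+2/n)d_{t-1}+m^2d_{t-1}^2 .
\]
While $d_{t-1}\le1/(nm^2)$, the last bound is at most $2\eta+(1+3/n)d_{t-1}$. By induction,
\[
d_t\le2\eta(t+1)(1+3/n)^t\le41n\eta\le\frac{W}{nm^2}.
\]
Since $p_R\ge4W$, the output $\beta_R$ is positive. If $\beta<0$, the same argument applies to the numbers $-\beta_t$, because $\varphi$ is odd. We have therefore computed the sign of $\beta$.

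Negating coordinate $j$ in all samples changes the sign of the bias exactly when $j\in S$. So $n+1$ runs determine $S$. We try $O(1/\eta)$ guesses $\hat\beta$ and check each candidate $S'$ on fresh samples. The mean of $e_{S'}$ is $\beta$ if $S'=S$ and $0$ otherwise. All parameters used are bounded by fixed powers of $m$.
\end{proof}

Any parity on $k\ge1$ out of $n_0$ variables can be made a transversal. Create $k$ blocks of size $n_0$, put variable $j$ in position $j$ of a random block, and fill the other positions of each sample with fresh uniform signs. This succeeds with probability $k!/k^k\ge e^{-k}$. We call it the \emph{random placement}.

\begin{theorem}\label{thm:lpn}
Consider the problem of finding $S\subseteq[n_0]$ from samples of $\mu_{S,\beta}$, where $|\beta|\ge\beta_*$.
\begin{enumerate}
\item[(a)] If the class of all noisy parity distributions is generated in polynomial time, the problem can be solved in time $\poly(n_0,1/\beta_*)$.
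\item[(b)] If the subclass of parities on at most $\log_2N$ out of $N$ variables is generated in polynomial time, the problem with $|S|\le k$ can be solved in time $\poly(n_0,2^k,1/\beta_*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $G$ run the assumed learner with error $\epsilon$ and draw one point from its circuit. The points have $nrL+1\le L^2$ bits and $1/\epsilon\le L$, so $m=L^{3a}$ inputs suffice. By Lemma~\ref{lem:good}, $G$ is accurate whenever parities of size $rk$ belong to the class.

For (a), take the least admissible $L$. Given a sample $(x,b)$, choose $v\in\{-1,1\}^{n_0}$ uniformly and put $u(j)=x(j)v(j)$. Label the uniform string $(u,v)$ by
\[
b\prod_jv(j)=e_S(x,b)\prod_{j\in S}u(j)\prod_{j\notin S}v(j).
\]
This parity is a transversal of the $n_0$ blocks $\{u(j),v(j)\}$, so Lemma~\ref{lem:solve} applies.

For (b), the empty set can be checked directly, and we may assume $|S|=k$ by trying all sizes. Take the least admissible $L\ge2^{rk}$. Apply Lemma~\ref{lem:solve} to $O(e^k)$ random placements, and check the candidates on fresh samples. Since $r$ is a constant, the time is as claimed.
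\end{proof}

A noisy parity distribution is produced by a layered probabilistic automaton with two states per layer. Part (a) therefore shows that these automata cannot be learned with a generator in polynomial time unless LPN is easy. The distributions in part (b) are mixtures of at most $2N$ uniform distributions on subcubes. Feldman et al.\ \cite{FGKP} prove that an algorithm as in the conclusion of (b) yields a polynomial-time PAC learner for DNF under the uniform distribution. A polynomial-time generator learner for such mixtures would thus learn DNF.

A learner for satisfying assignments promises nothing on noisy data. For the main result we simulate the noise by a hard junta. We say that an algorithm \emph{learns $k$-juntas on $n$ variables} if it identifies every such function with probability at least $2/3$ from uniform, noiseless labelled examples.

\medskip
\noindent\textbf{Junta hypothesis.} For every $C$ there is a $k$ such that no randomized algorithm running in time $O(n^C)$ learns $k$-juntas on $n$ variables for infinitely many $n$.

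\begin{theorem}\label{thm:main}
Under the junta hypothesis, the distributions $U_{f^{-1}(1)}$, where $f$ is a satisfiable function of $N$ variables that depends on at most $\log_2N$ of them, are not generated in polynomial time. In particular, decision trees with $N$ leaves, DNFs with $N$ terms, and ordered read-once branching programs of width $N$ cannot be learned from satisfying assignments in time $\poly(N,1/\epsilon)$.
\end{theorem}
\begin{proof}
Each of the three classes contains these functions, so it suffices to prove the first statement. Suppose that $A$ is a learner with exponent $a$. Step 2 below specifies a constant $C_0$ that depends only on $a$. Let $h\ge1$ be the junta size given by the hypothesis for $C_0$.

\emph{Step 1: the algorithm $G$.} Fix $k$, let $n$ be a large multiple of $k$, and use $k$ equal blocks. Put
\[
\beta_*=1/n,\qquad L=n^{5h},\qquad \ell=\log_2(2/W).
\]
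Then $2^\ell<32n^2$ and $1/\epsilon<960n^3$, so $L$ is admissible for large $n$. The algorithm $G$ appends $2\ell$ uniform strings of length $L$ to each input. It runs $A$ with error $\epsilon$, draws one point from the resulting circuit, and deletes the appended coordinates. The points given to $A$ have $N=nrL+1+2\ell L$ bits. For large $n$,
\begin{equation}\label{eq:size}
(N/\epsilon)^a\le m,\qquad rk+1+2h\ell\le\log_2L\le\log_2N .
\end{equation}

\emph{Step 2: if $G$ is not accurate, we can learn $h$-juntas on $L$ variables.} Let $g$ be a nonconstant $h$-junta on $L$ variables. Define \emph{source $0$} to produce triples $(u,w,w')$, where $u$ is a uniform sign and, independently given $u$, the string $w$ is uniform on $g^{-1}(u)$ and $w'$ is uniform on $g^{-1}(-u)$. A triple can be drawn from an expected $O(2^h)$ labelled examples of $g$. For $1\le v\le L$, \emph{source $v$} additionally overwrites the first $v$ coordinates of $w$ and $w'$ with fresh uniform signs.

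Let $\beta\in[0,1]$ be a multiple of $W$, and choose $\psi:\{-1,1\}^\ell\to\{-1,1\}$ with mean $\beta$. Let $S$ be the set of leaders. Consider the following experiment.
\begin{itemize}
\item Build each of $m$ points from $\ell$ fresh triples $(u_l,w_l,w'_l)$ of source $v$ and a fresh uniform $x$. The point is $(x,\chi_S(x)\psi(u_1,\dots,u_\ell))$.
\item Run \Refresh\ on these points, except that $G$ appends each point's own strings $w_1,w'_1,\dots,w_\ell,w'_\ell$ in place of uniform ones.
\item Record the noise bit $e_S$ of the output.
\end{itemize}
The $m$ points are independent draws from $\mu_{S,\beta}$. Let $E_v$ be the expectation of the recorded bit. In source $L$ the strings are uniform and independent of $u$, so $E_L=\varphi(\beta)$.

In source $0$ the pair $(w,w')$ is uniform on $\{g(w)\ne g(w')\}$, because the two values of $g(w)$ account for equally many pairs. Conditioned on $\sigma,\xi,\pi$, the points given to $A$ are therefore independent uniform satisfying assignments of
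\[
\Bigl[\,b=\xi\,\chi_T(z)\,\psi\bigl(g(w_1),\dots,g(w_\ell)\bigr)\Bigr]
\ \wedge\ \bigwedge_{l=1}^{\ell}\bigl[g(w_l)\ne g(w'_l)\bigr].
\]
By \eqref{eq:size}, this function depends on at most $\log_2N$ variables, so the guarantee of $A$ applies. The $(z,b)$ part of a uniform satisfying assignment has law $\mu_{T,\xi\beta}$. Lemma~\ref{lem:good} gives $|E_0-\beta|\le\gamma/2$.

If $G$ is not accurate, it follows that $|E_0-E_L|>\gamma/2$ for some grid value $\beta$. When $g$ does not depend on variable $v$, sources $v-1$ and $v$ have the same law, so $E_{v-1}=E_v$. Some relevant variable therefore has $|E_{v-1}-E_v|>\gamma/(2h)$. Estimate every $E_v$, for every grid value $\beta$, to within $\gamma/(10h)$. Report a $v$ whose estimated gap exceeds $\gamma/(4h)$. With high probability one exists, and every such $v$ is relevant.

Finding one relevant variable suffices for learning, as in \cite{MOS}. Given the variables found so far, test by sampling whether some assignment to them leaves $g$ nonconstant. If none does, they determine $g$. Otherwise keep the examples that match such an assignment, overwrite the assigned coordinates with uniform signs, and repeat the procedure on this restriction. This finds a new relevant variable, so there are at most $h$ repetitions.

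Since $1/W$ and $1/\gamma$ are at most $L$, the procedure uses $O_h(L^4\log L)$ experiments. Each takes time $O_h(1)\cdot L^{O(a)}$, with a cutoff on the rejection sampling that is rarely reached. The total is $O_{h,k}(L^{C_0})$, where $C_0$ depends only on $a$. By the choice of $h$, this learner can succeed for only finitely many $L$. We conclude that, \emph{for every $k$, the algorithm $G$ is accurate for all sufficiently large multiples $n$ of $k$.}

\emph{Step 3: if $G$ is accurate, we can learn all juntas with a fixed exponent.} Combine Step 2, Lemma~\ref{lem:solve} and the random placement. For every fixed $k$ and all large $n_0$, we can find a parity on at most $k$ of $n_0$ variables, with absolute bias at least $2^{-k}$, in time $O_k(n_0^{C})$. Here $C=O(ah)$ does not depend on $k$.

We finish with the projection argument of \cite{FGKP}. Let $g=\sum_U\hat g(U)\chi_U$ be a $k$-junta on $n_0$ variables. It has at most $2^k$ nonzero Fourier coefficients, each at least $2^{-k}$ in absolute value. Choose $k+1$ independent uniform labelled strings $(v_l,s_l)$. Multiply each example $(x,g(x))$ entrywise by the product of a fresh uniformly random subset of them. The new string $x'$ is uniform. Given $x'$, the new label has mean
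\[
\sum_{U:\ \chi_U(v_l)=s_l\text{ for all }l}\hat g(U)\chi_U(x').
\]
Each $U$ survives in this sum with probability $2^{-k-1}$, and these events are pairwise independent. A given nonzero coefficient is therefore the only nonzero survivor with probability at least $2^{-k-2}$. In that case the new examples have law exactly $\mu_{U,\hat g(U)}$, and we can find $U$.

Repeat this $O_k(1)$ times, and estimate $\hat g(U)$ from the original examples for each candidate $U$. The coefficients are multiples of $2^{-k}$, so rounding recovers them exactly. This identifies $g$ with probability at least $2/3$ in time $O_k(n_0^C)$, for every $k$ and all large $n_0$. The junta hypothesis is contradicted.
\end{proof}

\section{Conclusion}

Asking only for a sampler does not avoid the junta barrier. Under the junta hypothesis, no method learns decision trees from satisfying assignments in polynomial time, whether or not it minimizes a risk or can evaluate its own probabilities. For noisy parities, learning to generate is as hard as finding the secret. Both results come from Theorem~\ref{thm:stable}, which lets an arbitrary learner be retrained on its own output for many generations.

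The lower bound for decision trees is conditional, and it only excludes polynomial time. It remains open whether the exponent $O(\log(s/\epsilon))$ of \cite{DDS} is optimal, and whether a generator learner for decision trees yields a PAC learner for all decision trees.

\end{document}
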